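# Incomplete $U$-statistics Beyond the Variance: When Sampling Tuples Is Optimal, and When It Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When a risk is an average over tuples of observations, its gradient can be estimated by drawing $B$ tuples (an *incomplete $U$-statistic*) or by forming all $B$ tuples of a small subsample (a *complete $U$-statistic*). The first estimate has the smaller variance for every loss and every distribution. We ask for which other moments of the error this ranking holds. For $p\ge2$, it holds in $L^p$ up to a constant that does not depend on $p$, so tail bounds and convergence rates of Stochastic Gradient Descent (SGD) pass from the complete estimate to the incomplete one. For pairs, the incomplete statistic is within a universal constant of every weighted design with $B$ terms, even one tailored to the problem. For every $p<2$, the ranking can be reversed by a power of $B$, which we determine exactly.

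## 1 Introduction

In ranking, clustering and metric learning, the risk is an expectation over $d$-tuples of observations, and each step of SGD can examine only a few of them. Papa, Clémençon and Bellet [1] compare two ways of spending a budget of $B$ tuples. They recommend drawing the tuples directly, because a subsample that yields $B$ tuples contains few points and gives a larger variance. This comparison holds separately for each problem, since overlapping tuples are nonnegatively correlated [2, 3].

The variance, however, says little about accuracy at high confidence, and nothing about noise with infinite variance. This raises a question: *for which $p$ does drawing tuples give the smaller $L^p$ error on every problem?* We show that, up to constants, the answer is exactly $p\ge2$.

- We find the largest factor by which each estimate can beat the other, for all degrees and all $p\ge1$ (Theorem 1). In mean absolute error, the two factors have the same order.
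- For pairs and $p\ge2$, no choice of $B$ pairs and real weights improves on the incomplete statistic by more than a universal constant (Theorem 2).
- On smooth, strongly convex problems with small enough steps, convergence rates in $L^p$, $p\ge2$, pass from the complete variant of SGD to the incomplete one (Theorem 3).

To our knowledge, earlier comparisons that hold for every kernel concern the variance. Beyond it, the literature gives upper bounds for incomplete statistics: uniform deviations [4], concentration for general designs [5, 6], and $L^1$ bounds under infinite variance [7]. Ranking two designs also requires a lower bound for the competitor. The moment estimates of Giné, Latała and Zinn [8] are two-sided, but only up to factors that grow with $p$. Since $p$ plays the role of $\log(1/\delta)$ at confidence $1-\delta$, such factors change the shape of a tail bound. We avoid them by combining Latała's formula for independent sums [9] with an idea from work on Sidorenko's inequality [10, 11, 12].

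Section 2 defines the estimates and Section 3 compares them. Section 4 treats SGD, Section 5 gives two examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background and Problem Setup

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, with $1\le p<\infty$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the degree $d$, as do the constants implicit in $\asymp$.

### 2.1 Kernels and Designs

Consider $K$ independent i.i.d. samples, whose elements we call *points*. A *tuple* $I$ consists of $d_k$ distinct points from sample $k$, for each $k$, and $d=\sum_kd_k$. A *kernel* $h$ maps tuples to $\mathbb R^q$, is symmetric within each sample, and satisfies $\mathbb Eh=0$ and $0<\|h\|_p<\infty$. For a risk $L(\theta)=\mathbb EH(X_I;\theta)$, the relevant kernel is the gradient noise $h=\nabla_\theta H(\cdot\,;\theta)-\nabla L(\theta)$.

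**Definition 1.** *A design of size $B$ is a family of real weights $w_I$, at most $B$ of them nonzero, with $\sum_Iw_I=B$. Its error is*
$$U_w(h)=\frac1B\sum_Iw_I\,h(X_I).$$
*It is plain if the weights are nonnegative integers. Its load $\Delta$ is then the largest total weight of the tuples containing a given point.*

The weights may depend on the kernel, the distributions and $p$, but not on the observed values. Random designs independent of the data are handled by conditioning.

### 2.2 The Two Estimates

**Complete statistic.** Take all tuples from subsamples of sizes $m_k\ge d_k$. We denote the error by $\widetilde U(h)$. Here
$$B=\prod_k\binom{m_k}{d_k},\qquad \Delta=B\max_k\frac{d_k}{m_k}.\tag{1}$$
For equal subsample sizes, $\Delta\asymp B^{1-1/d}$.

**Incomplete statistic.** Take $B$ disjoint tuples. The error is $\overline U_B(h)=S_B(h)/B$, where $S_B(h)$ is a sum of $B$ independent copies of $h(X_I)$.

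**Remark 1.** In [1], the tuples are drawn with replacement from samples of sizes $n_k$, and $\overline U_B$ is the limit as $n=\min_kn_k\to\infty$. For finite $n$, let $\Delta'$ be the load of the drawn design. Greedy coloring splits it into at most $d\Delta'$ families of disjoint tuples, so its $L^p$ error is at most $d\|\Delta'\|_p\|\overline U_B\|_p$. If $n\ge\max(B^2,2)$, then for integers $r\ge2$,
$$\mathbb P(\Delta'\ge r)\le\sum_k n_k\frac{(Bd_k/n_k)^r}{r!}\le Cn^{1-r/2}.$$
The upper bounds on $\|\overline U_B\|_p$ in Theorems 1 and 2 therefore hold for that estimate with an extra factor $C(1+p/\log n)$.

## 3 Comparison at Equal Cost

### 3.1 Incomplete versus Complete Statistics

**Theorem 1.** *Let $B$ and $\Delta$ be given by (1). For every $p\ge1$,*
$$\sup\frac{\|\overline U_B(h)\|_p}{\|\widetilde U(h)\|_p}\asymp\Delta^{\max(0,\;1/p-1/2)},\qquad \sup\frac{\|\widetilde U(h)\|_p}{\|\overline U_B(h)\|_p}\asymp\Delta^{\max(1/2,\;1-1/p)},$$
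*where the suprema range over all distributions and kernels, in any dimension.*

For $p\ge2$, drawing tuples may gain a large factor and loses at most a constant. For $p<2$, neither estimate dominates. At $p=1$, each can beat the other by a factor of order $\sqrt\Delta$. Both errors are continuous in $h\in L^p$, so the suprema are unchanged if only bounded kernels are allowed.

### 3.2 Optimality among All Designs

One could also use stars, regular graphs, overlapping subsamples or negative weights. For pairs, none of these gains more than a constant.

**Theorem 2.** *Let $p\ge2$ and let $h$ be any kernel.*

1. *If $d=2$, with one sample or two, every design $w$ of size $B$ satisfies*
$$\|\overline U_B(h)\|_p\le C\,\|U_w(h)\|_p$$
*with a universal constant $C$.*
2. *For any $d$, every plain design $w$ of size $B$ and load $\Delta$ satisfies*
$$\|\overline U_B(h)\|_p\le C\,(1+p\Delta/B)\,\|U_w(h)\|_p.$$

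Part 1 is related to a problem in extremal graph theory. A two-sample design with unit weights is a bipartite graph. For real $h$, the quantity $\mathbb Ee^{\lambda BU_w(h)}$ is the homomorphism density of this graph in $e^{\lambda h}$. The assertion that disjoint pairs always minimize it is the inequality conjectured by Sidorenko [10].

Theorem 2 is an analogue for moments, up to a constant, which also covers non-bipartite graphs and signed weights. It does not rely on that conjecture. We borrow the auxiliary vertex of Conlon, Fox and Sudakov [11], used with relative entropy in the spirit of Li and Szegedy [12].

Uniformity in $p$ turns these results into a statement about tails.

**Corollary 1.** *Let $h$ have moments of all orders. Let $U$ be the error of the complete statistic or, if $d=2$, of any design of size $B$. Let $\psi$ be positive and nondecreasing, with $\psi(2u)\le D\psi(u)$. If $\mathbb P(|U|>\psi(u))\le e^{-u}$ for all $u\ge2$, then*
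$$\mathbb P\big(|\overline U_B(h)|>C'\psi(u)\big)\le e^{-u}\qquad\text{for all }u\ge2,$$
*where $C'$ depends only on $d$ and $D$.*

For instance, any sub-Gaussian or Bernstein bound that holds for the competitor on a particular problem also holds, up to a constant, for the incomplete statistic on that problem.

## 4 Consequences for SGD

Assume that $\nabla_\theta H(x;\cdot)$ is $l$-Lipschitz and that $L$ is $\alpha$-strongly convex on $\mathbb R^q$, with minimizer $\theta^*$. Set $\kappa=l/\alpha$. Consider the recursion $\theta_{t+1}=\theta_t-\gamma_tg_t(\theta_t)$ with an independent batch of points at each step. The points may be fresh data, or draws from the empirical distributions of a fixed data set, with $L$ defined accordingly.

Let $(\theta_t)$ use the complete statistic or, if $d=2$, any design of size $B$ with nonnegative weights. Let $(\bar\theta_t)$ use the incomplete statistic of the same size, with the same deterministic starting point and steps.

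**Theorem 3.** *Let $p\ge2$, $\|\nabla_\theta H(\cdot\,;\theta^*)\|_p<\infty$ and $0<\gamma_t\le1/(576\,p\kappa^3l)$. Let $(\varepsilon_t)$ be positive, with $\varepsilon_{t+1}\ge(1-\alpha\gamma_t/2)\varepsilon_t$. If $\|\theta_t-\theta^*\|_p\le\varepsilon_t$ for all $t\le T$, then*
$$\|\bar\theta_t-\theta^*\|_p\le C\kappa^2\varepsilon_t\qquad\text{for all }t\le T.$$

The conditions cover the usual steps $\gamma_t=\gamma(t+t_0)^{-\beta}$ and rates $\varepsilon_t\propto(t+t_0)^{-\beta/2}$ for large $t_0$, when $0<\beta<1$ or when $\beta=1$ and $\alpha\gamma\ge1$. The theorem compares the actual errors of the two algorithms on the same problem.

## 5 Two Examples

**Heavy-tailed noise.** Let $1\le p<\omega<2$, and let $k$ attain the maximum in (1). Each point $v$ carries a standard symmetric $\omega$-stable variable $Z_v$ and an independent uniform sign $\eta_v$. Set
$$h(X_I)=\sum_{v\in I,\ v\text{ in sample }k}Z_v\prod_{v'\in I\setminus\{v\}}\eta_{v'}.$$
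Then $S_B(h)$ is a sum of $Bd_k=m_k\Delta$ independent stable variables, so $\|S_B(h)\|_p=(m_k\Delta)^{1/\omega}\|Z\|_p$.

On the other hand, $B\widetilde U(h)=\sum_vZ_vV_v$, where each $V_v$ is a sum of $\Delta$ distinct products of signs. Thus $\mathbb EV_v^2=\Delta$. Conditioning on the signs and applying Jensen's inequality gives
$$\|B\widetilde U(h)\|_p\le\Big(\sum_v\mathbb E|V_v|^\omega\Big)^{1/\omega}\|Z\|_p\le m_k^{1/\omega}\Delta^{1/2}\|Z\|_p.$$
Hence
$$\|\overline U_B(h)\|_p\ge\Delta^{1/\omega-1/2}\,\|\widetilde U(h)\|_p.\tag{2}$$

Now run SGD on $H(x;\theta)=\theta^2/2-\theta h(x)$ from $\theta_1=\theta^*=0$. Every iterate is a fixed linear combination of independent batch errors. The same computation gives $\|\bar\theta_t\|_p\ge\Delta^{1/\omega-1/2}\|\theta_t\|_p$ for all steps and all $t$. So Theorem 3 fails for every $p<2$. With batches of 455 triplets, a size used in [1], we have $\Delta=91$, and the factor tends to $\sqrt{91}\approx9.5$ for $p=1$ as $\omega\downarrow1$.

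**Matrix-valued gradients.** Take two samples distributed uniformly on the signed basis vectors of $\mathbb R^q$, and let $h(x,y)=xy^T$. As $q\to\infty$, the sampled vectors are orthogonal with probability tending to one. The nuclear norm of $\overline U_B$ is then $1$, while that of the rank-one matrix $\widetilde U$ is $B^{-1/2}$. The Euclidean norm in our theorems therefore cannot be replaced by an arbitrary norm.

## 6 Conclusion and Perspectives

Up to constants, the variance argument for drawing tuples extends to every higher moment and to no lower one. For pairs, it extends to a comparison with all weighted designs.

We have not optimized the constants. For $d\ge3$, we obtain a constant independent of $p$ for complete statistics, and for plain designs when $p\le B/\Delta$. We do not know whether this holds for all designs and all $p\ge2$. Our entropy argument is specific to graphs, and the exact analogue of Sidorenko's inequality fails for hypergraphs [13].

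## Appendix - Technical Proofs

### Preliminaries

If $G$ is a standard Gaussian vector, then $|z|^p$ is a constant multiple of $\mathbb E|\langle G,z\rangle|^p$. Our comparisons are linear in $h$, so it suffices to prove them for real kernels.

We use symmetrization and the contraction principle [14], and the following two results.

**Latała's formula** [9, Corollary 2]. For i.i.d. centered variables $\xi_i$ and $p\ge2$, with universal constants,
$$\Big\|\sum_{i\le N}\xi_i\Big\|_p\asymp\max_{1\le r\le\min(N,\,p/2)}\ r\,(N/r)^{1/s}\,\|\xi_1\|_s,\qquad s=p/r.\tag{3}$$
Here $r$ is real. The original statement concerns symmetric variables and has $(N/p)^{1/s}$ in place of $(N/r)^{1/s}$. Symmetrization and $1\le s^{1/s}\le2$ give (3).

**Small-ball inequality** [15]. A nonzero polynomial $P$ of degree at most $d$ in independent uniform variables on $[-1,1]$ satisfies $\mathbb P(|P|\le t\|P\|_2)\le Ct^{1/d}$. Consequently,
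$$\exp(\mathbb E\log|P|)\ge c\|P\|_2.\tag{4}$$

Write $h=\sum_Jh_J$ for the Hoeffding decomposition. Here $J$ ranges over the nonempty subsets of $\{1,\dots,d\}$, and $h_J$ depends on the arguments in $J$ and is centered in each of them. Then
$$\|S_B(h)\|_p\le\sum_J\|S_B(h_J)\|_p.\tag{5}$$

Choose disjoint groups of points $G_1,\dots,G_d$, with $G_j$ taken from the sample that supplies argument $j$. A *$J$-transversal* $A$ consists of one point from each $G_j$, $j\in J$. Given a design, put $w_A=\sum_{I\supseteq A}w_I$ and
$$W_J=\sum_Aw_Ah_J(X_A),\qquad W_J^*=\sum_Aw_Ah_J(X_A)\prod_{v\in A}u_v.$$
The sums range over $J$-transversals, and the multipliers $u_v$ are independent and uniform on $[-1,1]$.

**Lemma 1.** *For $p\ge1$, we have $\|W_J^*\|_p\le2^d\|W_J\|_p\le CB\|U_w(h)\|_p$.*

*Proof.* For the first inequality, apply symmetrization and contraction to one group at a time.

The second is the usual extraction of a homogeneous part. Let $\mathbb E_v$ integrate out the point $v$. Apply $\prod_v(\rho_v\,\mathrm{Id}+(1-\rho_v)\mathbb E_v)$ to $BU_w(h)$, with $\rho_v=\rho_j\in[0,1]$ on $G_j$ and $\rho_v=0$ outside the groups. This operator is a contraction of $L^p$. The result is a polynomial of degree at most $d$ in $(\rho_1,\dots,\rho_d)$, in which $\prod_{j\in J}\rho_j$ has coefficient $W_J$. Interpolation on a fixed grid in $[0,1]^d$ bounds this coefficient. ∎

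**Lemma 2.** *Let $p\ge2$, and let $\xi_i,\eta_i$, $i\le N$, be centered, with $\|\eta_i\|_s\le\|\xi_i\|_s$ for all $s\in[2,p]$. Then $\|\sum\eta_i\|_p\le C\|\sum\xi_i\|_p$, with $C$ universal, in each of these cases:*

*(a) the $\eta_i$ are i.i.d., and the $\xi_i$ are i.i.d. and centered conditionally on a $\sigma$-field $\mathcal G$;*

*(b) each of the two sequences is independent.*

*Proof.* (a) For each admissible $r$, formula (3) gives
$$\mathbb E\Big[\big|\textstyle\sum\xi_i\big|^p\,\Big|\,\mathcal G\Big]\ge(cr)^p\Big(\dfrac Nr\,\mathbb E[|\xi_1|^s\mid\mathcal G]\Big)^r.$$
Take expectations and use Jensen's inequality, since $r\ge1$. Then apply (3) to the $\eta_i$.

(b) By symmetrization, assume all variables are symmetric. Put $S=\sum\eta_i$, and let $p_0$ be the largest even integer not exceeding $p$. Expanding the power gives $\|S\|_{p_0}\le\|\sum\xi_i\|_{p_0}$. The Hoffmann-Jørgensen inequality [14, Proposition 6.7] states that
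$$\mathbb P(|S|>3t)\le4\,\mathbb P(|S|>t)^2+\mathbb P(\max_i|\eta_i|>t).$$
Since $0\le p-p_0\le p_0$, we may bound one factor $\mathbb P(|S|>t)$ by $(\|S\|_{p_0}/t)^{p-p_0}$. Integration yields
$$\mathbb E|S|^p\le3^p\Big(8\|S\|_{p_0}^p+\sum\mathbb E|\eta_i|^p\Big).$$
Finally, $\sum\mathbb E|\eta_i|^p\le\sum\mathbb E|\xi_i|^p\le\mathbb E(\sum\xi_i^2)^{p/2}\le\mathbb E|\sum\xi_i|^p$. ∎

**Lemma 3.** *Let $\mathcal R_1,\dots,\mathcal R_n$ be disjoint subsets of one group $G_j$, $j\in J$. Let $r_1,\dots,r_n$ be positive integers with sum $M$, and let $s\ge2$. Then*
$$\mathbb E|W_J^*|^{sM}\ge(cM)^{sM}\ \mathbb E\prod_{\ell=1}^n\Big(r_\ell^{-s}\sum_{A\text{ meets }\mathcal R_\ell}|w_Ah_J(X_A)|^s\Big)^{r_\ell}.$$

*Proof.* Condition on the points. Let $P_\ell$ be the part of $W_J^*$ formed by the transversals that meet $\mathcal R_\ell$. Flipping the multipliers in $\mathcal R_\ell$ flips only $P_\ell$, and the remainder can be flipped separately as well. This symmetry and the weighted AM–GM inequality give
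$$\mathbb E|W_J^*|^{sM}\ge2^{-n}\,\mathbb E\Big(\sum_\ell|P_\ell|\Big)^{sM}\ge2^{-n}M^{sM}\,\mathbb E\prod_\ell(|P_\ell|/r_\ell)^{sr_\ell}.$$
Let $\sigma_\ell$ be the Euclidean norm of the coefficients of $P_\ell$. By Jensen's inequality and (4), the last expectation is at least $\prod_\ell(c\sigma_\ell/r_\ell)^{sr_\ell}$. Since $s\ge2$, the quantity $\sigma_\ell^s$ is at least the sum of the $s$-th absolute powers of these coefficients. ∎

### Proof of Theorem 1

**First ratio, upper bound.** Take $d_k$ groups of size $\lfloor m_k/d_k\rfloor$ from subsample $k$. Every group has at least $B/(2\Delta)$ points. Fix $J$, and put
$$N=\prod_{j\in J}|G_j|\le B,\qquad T=\sum_Ah_J(X_A).$$
The weights $w_A$ are all equal. If $A$ has $j_k$ points in sample $k$, then $w_A\ge B\prod_km_k^{-j_k}\ge cB/N$. Lemma 1 gives $\|T\|_p/N\le C\|\widetilde U\|_p$.

By averaging, $\|S_B(h_J)\|_p/B\le\|S_N(h_J)\|_p/N$. In view of (5), it suffices to show that
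$$\|S_N(h_J)\|_p\le C\Delta^{\max(0,\,1/p-1/2)}\|T\|_p.\tag{6}$$

*Case $p\ge2$.* We use induction on $|J|$, for all exponents at once. The case $|J|=1$ is an equality.

Otherwise, write $T=\sum_{i\le a}R_i$ according to the point $X_i$ used in the first group, and let $N=aN'$. Apply the induction hypothesis conditionally on $X_1$, then Lemma 2(a). For $2\le s\le p$, this gives
$$\|R_1\|_s\ge c\Big\|\sum_{\ell\le N'}h_J(X_1,Z_\ell)\Big\|_s\ge c\|S_{N'}(h_J)\|_s,$$
where the $Z_\ell$ are independent copies of the remaining arguments. Given the other groups, the $R_i$ are i.i.d. and centered. A second application of Lemma 2(a) proves (6).

*Case $p<2$.* Let $a$ be the smallest size of a group in $J$. Cyclic shifts partition the transversals into $r=N/a\le2\Delta$ families of $a$ disjoint transversals each. Let $Q_\ell$ be the sum of $h_J^2$ over family $\ell$. Each $Q_\ell$ is a sum of $a$ independent copies of $h_J^2$.

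The first inequality of Lemma 1, inequality (4) and concavity give
$$\mathbb E|T|^p\ge c\,\mathbb E\Big(\sum_\ell Q_\ell\Big)^{p/2}\ge c\,r^{p/2}\,\mathbb EQ_1^{p/2}.$$
Symmetrization and subadditivity of $x\mapsto x^{p/2}$ give $\mathbb E|S_N(h_J)|^p\le4r\,\mathbb EQ_1^{p/2}$. This proves (6).

**First ratio, lower bound.** For $p<2$, let $\omega\downarrow p$ in (2). For $p\ge2$, let $f$ equal $\pm1$ with probability $\rho/2$ each and $0$ otherwise, and take $h=\prod_{v\in I}f(X_v)$. As $\rho\to0$, both $\mathbb E|B\widetilde U|^p$ and $\mathbb E|S_B|^p$ are equivalent to $B\rho^d$. The ratio tends to one.

**Second ratio.** Put $a=\min_k\lfloor m_k/d_k\rfloor$. Hoeffding's representation [16] writes $\widetilde U$ as an average of variables distributed as $\overline U_a$, so $\|\widetilde U\|_p\le\|S_a\|_p/a$. The sum $S_B$ contains $\lfloor B/a\rfloor$ independent copies of $S_a$. Symmetrization and Khinchin's inequality therefore give
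$$\|S_B\|_p\ge c(B/a)^{\min(1/2,\,1/p)}\|S_a\|_p.$$
Since $B/a\le2\Delta$, the upper bound follows.

For the lower bound, let $k$ attain the maximum in (1), and let $h$ be the sum of $f$ over the $d_k$ arguments from sample $k$. The two errors are $d_k$ times a mean of $m_k$, respectively $m_k\Delta$, copies of $f$. A Gaussian $f$ gives the ratio $\Delta^{1/2}$. The three-valued $f$ above gives $\Delta^{1-1/p}$ as $\rho\to0$. ∎

### Proof of Theorem 2, Part 2

Assign each point of sample $k$ to one of its $d_k$ groups at random. For some outcome, tuples of total weight at least $d^{-d}B$ meet all $d$ groups. Fix this outcome and a set $J$. The integer weights $w_A$ have sum $B'\ge d^{-d}B$, and the transversals containing a given point have total weight at most $2^d\Delta$.

Take $r,s$ as in (3) with $N=B$. Let $M=\min(\lfloor r\rfloor,\lceil cB/\Delta\rceil)$, with $c$ small enough that $(M-1)d2^d\Delta\le B'/2$. Choosing transversals one at a time shows that
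$$\sum_{(A_1,\dots,A_M)\text{ disjoint}}\ \prod_\ell w_{A_\ell}\ge(B'/2)^M.$$
Partition one group of $J$ at random into $\mathcal R_1,\dots,\mathcal R_M$. For each disjoint sequence, the probability that $A_\ell$ meets $\mathcal R_\ell$ for all $\ell$ is $M^{-M}$. Disjoint transversals are independent, and $w_A^s\ge w_A$. So, for some partition, the expectation in Lemma 3 with all $r_\ell=1$ is at least $(B'\,\mathbb E|h_J|^s/(2M))^M$.

Since $M\le r$, we obtain $\|W_J^*\|_p\ge cM(B/r)^{1/s}\|h_J\|_s$. Also $M\ge cr/(1+p\Delta/B)$. Formula (3), Lemma 1 and (5) finish the proof. ∎

### Proof of Theorem 2, Part 1

**Step 1: reduction.** With two samples, use the samples as the groups. Each first-order term $W_{\{j\}}$ is a weighted sum of at most $B$ i.i.d. variables, with total weight $B$. Averaging over permutations of $B$ variables gives $\|S_B(h_{\{j\}})\|_p\le\|W_{\{j\}}\|_p$.

With one sample, partition the points into two groups so that the crossing pairs have total weight at least $B/2$. A random partition achieves this on average. The same averaging, with $2B$ variables, shows that $W_{\{1\}}+W_{\{2\}}$ dominates the first-order part of $S_B(h)$ in $L^p$. Rescale the crossing weights, by a factor at most 2, so that they sum to $B$.

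By Lemma 1, it remains to compare $S_B(h_{\{1,2\}})$ with $U=W^*_{\{1,2\}}$. Symmetrization and Jensen's inequality give $\|S_B(h_{\{1,2\}})\|_p\le8\|S_B(uu'h_{\{1,2\}})\|_p$. Include the multipliers in the points, and from now on write $h$ for $uu'h_{\{1,2\}}$. Then
$$U=\sum_iR_i,\qquad R_i=\sum_jw_{ij}h(X_i,Y_j),$$
with $X_i\sim F$ and $Y_j\sim F'$. The row sums $R_i$ are independent and symmetric given $(Y_j)$. For each $x$, the variable $h(x,Y)$ is symmetric.

Let $r$ attain the maximum in (3) for $S_B(h)$. Put $s=p/r$ and $b=B/r\ge1$, and scale $h$ so that $b\,\mathbb E|h|^s=1$. Then $\|S_B(h)\|_p\le Cr$, and our goal is
$$\|U\|_p\ge cr.\tag{7}$$

**Step 2: a moment criterion.** We claim that disjoint sets of rows $\mathcal R_\ell$, and positive integers $r_\ell$ with sum $M\le r$, satisfy
$$\sum_{i\in\mathcal R_\ell}\sum_j|w_{ij}|^s\ge b\,(r_\ell/2)^s\ \text{ for all }\ell\quad\Longrightarrow\quad\|U\|_p\ge cM.\tag{8}$$
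Lemma 3 remains valid with the present $h$ on its right side, since $|uu'|\le1$. Given $(Y_j)$, the factors there are independent. Put $\phi(y)=\mathbb E|h(X,y)|^s$. By Jensen's inequality, the expectation in the lemma is at least
$$\mathbb E\prod_\ell\Big(r_\ell^{-s}\sum_{i\in\mathcal R_\ell}\sum_j|w_{ij}|^s\phi(Y_j)\Big)^{r_\ell}.$$
Expand the product and use $\mathbb E\phi^a\ge(\mathbb E\phi)^a$ for integers $a\ge0$. This replaces every $\phi(Y_j)$ by $\mathbb E\phi=1/b$, so the expectation is at least $2^{-sM}$. Since $sM\le p$, claim (8) follows.

Hölder's inequality gives $\sum_{i,j}|w_{ij}|^s\ge B\ge b$. Thus (8) with $M=1$ proves (7) when $r<24$. Assume from now on that $r\ge24$.

**Step 3: three kinds of rows.** Put $t_i=|\sum_jw_{ij}|/b$, so that $\sum_it_i\ge r$. Let $D_i$ be the number of nonzero weights in row $i$. The rows with $bt_i\le D_i/2$ contribute at most $r/2$ to $\sum_it_i$. Divide the others into three kinds:

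- (i) $t_i<1$;
- (ii) $t_i\ge1$ and $\sum_j|w_{ij}|^s\ge bt_i^s$;
- (iii) $t_i\ge1$ and $\sum_j|w_{ij}|^s<bt_i^s$.

One kind contributes at least $r/6$.

If it is kind (i), form $\lfloor r/12\rfloor$ disjoint sets of these rows, each with $\sum t_i\in[1,2)$. Each row satisfies $\sum_j|w_{ij}|^s\ge(bt_i)^sD_i^{1-s}\ge2^{1-s}bt_i$. Hence (8) applies with all $r_\ell=1$ and gives (7).

If it is kind (ii), use single rows as the sets, with positive integers $r_i\le t_i$ summing to $\lfloor r/12\rfloor$. Again (8) gives (7).

It remains to treat kind (iii). Keep $n\le r/2$ such rows with $\sum t_i\ge r/6$. We will make many of their sums large simultaneously, by a change of measure of relative entropy $O(p)$.

**Step 4: tilting one variable.** Comparing $r$ with $r/2$ in (3) gives $2b\,\mathbb E|h|^{2s}\le4^s$. Hence $b\,\mathbb E[|h|^s;|h|>4]\le1/2$, and the function
$$g(x)=b\,\mathbb E\big[|h(x,Y)|^s;\ |h(x,Y)|\le4\big]$$
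has mean at least $1/2$. There is $\tau\ge1/4$ with $F(g\ge\tau)\ge1/(16\tau^2)$, since otherwise integrating the tail would give $\mathbb Eg<1/2$. Put $\rho=\tau^{1/s}\ge1/2$ and $F_0=F(\cdot\mid g\ge\tau)$.

Fix $x$ with $g(x)\ge\tau$, and let
$$z(y)=\rho^{-1}h(x,y)\,\mathbb I\{|h(x,y)|\le4\}.$$
Under $F'$, this variable is symmetric, with $|z|\le8$ and $b\,\mathbb E|z|^s\ge1$. We construct a law $\nu_x$ for which $\mu=b\,\mathbb E_{\nu_x}z$ satisfies
$$\mu\ge c,\qquad b\,\mathbb E_{\nu_x}z^2\le C\mu^2,\qquad \mathrm{KL}(\nu_x\|F')\le Cs/b.\tag{9}$$
Let $v=b\,\mathbb Ez^2$.

If $v\ge1/2$, give $\nu_x$ the positive density $1+z/(12\sqrt v)$ with respect to $F'$. Then $\mu=\sqrt v/12$ and $b\,\mathbb E_{\nu_x}z^2=v$. The relative entropy is at most the $\chi^2$ divergence, which is $1/(144b)$.

If $v<1/2$, then $b\,\mathbb E[|z|^s;|z|>1]\ge1/2$, so $8^{-s}/4\le bF'(z>1)\le1$. Take
$$\nu_x=(1-1/b)F'+(1/b)F'(\cdot\mid z>1).$$
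Then $\mu\ge1$ and $b\,\mathbb E_{\nu_x}z^2\le65$. The density is at most $1$ outside $\{z>1\}$. On that set, which has $\nu_x$-mass at most $2/b$, it is at most $1+4\cdot8^s$. This proves (9).

In both cases the density is constant on $\{|h(x,\cdot)|>4\}$.

**Step 5: one row under the tilt.** Let the $Y_j$ be i.i.d. with law $\nu_x$, and fix a kept row $i$. Put $\beta_j=w_{ij}/t_i$ and
$$T=\mu^{-1}\sum_j\beta_jz(Y_j).$$
Then $|\mathbb ET|=1$, so $\mathbb E|T|\ge1$. Split $T=T'+T''$, where $T'$ collects the terms with $|\beta_j|>1$. For a row of kind (iii), $\sum_{|\beta_j|>1}\beta_j^2\le b$, so $\operatorname{Var}T'\le C$ by (9).

The summands of $T''$ are independent and bounded by $C$. With $V=\operatorname{Var}T''$, its fourth central moment is at most $3V^2+CV$. If $V\ge1$, Jensen's and Hölder's inequalities give
$$2\,\mathbb E|T|\ge\mathbb E|T-\mathbb ET|\ge\mathbb E|T''-\mathbb ET''|\ge c\sqrt V.$$
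Since $\mathbb ET^2\le C+V$, we have $(\mathbb E|T|)^2\ge c\,\mathbb ET^2$ for every value of $V$. The Paley–Zygmund inequality yields $\mathbb P(|T|\ge1/2)\ge c$.

The full row sum equals $t_i\rho\mu T$ plus the terms with $|h|>4$. By the last observation of Step 4, the sum of those terms is symmetric given $(z(Y_j))_j$. Therefore
$$\mathbb P\Big(\Big|\sum_jw_{ij}h(x,Y_j)\Big|\ge c\rho t_i\Big)\ge c.\tag{10}$$

**Step 6: all rows at once.** Let $N_i$ be the set of columns used by row $i$. At most $B$ columns are used in total. Define a law $Q$ on the kept rows and these columns as follows:

1. Draw an auxiliary point $X_0\sim F_0$.
2. Draw the $Y_j$ independently from $\nu_{X_0}$.
3. Given $(Y_j)$, draw the $X_i$ independently, each from the conditional law of $X_0$ given $Y_{N_i}$.

Then $(X_i,Y_{N_i})$ has the law of $(X_0,Y_{N_i})$, so (10) holds for each $R_i$ under $Q$. The variable $\sum_it_i\mathbb I\{|R_i|\ge c\rho t_i\}/\sum_it_i$ lies in $[0,1]$ and has $Q$-mean at least $c$. After decreasing $c$, the event
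$$\mathcal E=\Big\{\sum_i|R_i|\ge c\rho r\Big\}$$
therefore satisfies $Q(\mathcal E)\ge c$.

Let $P_0$ be the law under which all variables are independent, with $X_i\sim F_0$ and $Y_j\sim F'$. Put $\iota=\mathbb E\,\mathrm{KL}(\nu_{X_0}\|F')\le Cs/b$, and apply the chain rule to $\mathrm{KL}(Q\|P_0)$. By convexity, the columns contribute at most $B\iota$. Row $i$ contributes
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X_0\mid Y_{N_i})\,\|\,F_0\big)\le\mathrm{KL}\big(\mathcal L(X_0,Y_{N_i})\,\|\,F_0\otimes F'^{\otimes D_i}\big)=D_i\iota.$$
Thus $\mathrm{KL}(Q\|P_0)\le2B\iota\le Cp$. The inequality $Q(\mathcal E)\log(1/P_0(\mathcal E))\le\mathrm{KL}(Q\|P_0)+\log2$ now gives $P_0(\mathcal E)\ge e^{-Cp}$.

Under the original law, all kept $X_i$ satisfy $g(X_i)\ge\tau$ with probability at least $(16\rho^{2s})^{-n}$, and the conditional law is then $P_0$. By the conditional symmetry of the row sums,
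$$\mathbb E|U|^p\ge2^{-n}\,\mathbb E\Big(\sum_{i\text{ kept}}|R_i|\Big)^p\ge32^{-n}e^{-Cp}\rho^{\,p-2sn}(cr)^p.$$
Since $0\le p-2sn\le p$ and $\rho\ge1/2$, this proves (7). ∎

### Proof of Corollary 1

For $p\ge2$, split the range of $|U|$ at the values $\psi(2^ip)$, $i\ge0$. The triangle inequality gives
$$\|U\|_p\le\psi(p)\Big(1+\sum_{i\ge0}D^{i+1}e^{-2^i}\Big).$$
Apply Theorem 1 or 2, then Markov's inequality with $p=u$. ∎

### Proof of Theorem 3

For a random sequence $x$, write $\mathcal N(x)=\max_{t\le T}\|x_t\|_p/\varepsilon_t$. Consider either algorithm, and put
$$e_t=\theta_t-\theta^*,\qquad \xi_t=g_t(\theta^*),\qquad \zeta_t=g_t(\theta_t)-\xi_t-\nabla L(\theta_t).$$
The $\zeta_t$ are martingale differences with $|\zeta_t|\le2l|e_t|$. Define
$$z_{t+1}=(1-\alpha\gamma_t)z_t-\gamma_t\xi_t,\qquad y_{t+1}=(1-\alpha\gamma_t)y_t-\gamma_t\zeta_t,$$
with $z_1=e_1$ and $y_1=0$. Let $v=z+y$ and $u=e-v$. We show that $\mathcal N(e)$ and $\mathcal N(z)$ are comparable.

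The map $\Phi(e)=\nabla L(\theta^*+e)-\alpha e$ is $l$-Lipschitz and vanishes at $0$, and
$$u_{t+1}=(1-\alpha\gamma_t)u_t-\gamma_t\Phi(e_t)=u_t-\gamma_t\nabla L(\theta^*+u_t)-\gamma_t\big(\Phi(e_t)-\Phi(u_t)\big).$$
A gradient step on $L$ contracts distances by the factor $1-\alpha\gamma_t$. The two expressions therefore give
$$|u_{t+1}|\le(1-\alpha\gamma_t)|u_t|+\gamma_tl\min(|e_t|,|v_t|).$$
By induction and the condition on $(\varepsilon_t)$, we get $\mathcal N(u)\le2\kappa\min(\mathcal N(e),\mathcal N(v))$. So $\mathcal N(e)$ and $\mathcal N(v)$ are within a factor $3\kappa$ of each other.

For $p\ge2$ and $\mathbb E[Y\mid X]=0$, one has $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ [17]. Gaussian projection extends this to vectors. Hence
$$\|y_{t+1}\|_p^2\le(1-\alpha\gamma_t)^2\|y_t\|_p^2+4p\gamma_t^2l^2\|e_t\|_p^2.$$
We have $(1-\alpha\gamma_t/2)^2-(1-\alpha\gamma_t)^2\ge\alpha\gamma_t/4$. Induction and the bound on $\gamma_t$ then give $\mathcal N(y)\le\mathcal N(e)/(6\kappa)$. It follows that
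$$\mathcal N(e)\le6\kappa\,\mathcal N(z),\qquad \mathcal N(z)\le4\kappa\,\mathcal N(e).$$

Finally, $z_t$ is a deterministic vector plus a linear combination of independent centered batch errors. The vector and the coefficients are the same for both algorithms. By Jensen's inequality, each of the two parts has norm at most $2\|z_t\|_p$. Theorems 1 and 2 compare every real projection of the batch errors in each $L^s$, $2\le s\le p$. Lemma 2(b) and Gaussian projection give $\|\bar z_t\|_p\le C\|z_t\|_p$, where bars refer to the incomplete variant. Therefore $\mathcal N(\bar e)\le C\kappa^2\mathcal N(e)$. ∎
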